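\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Sep}{\mathcal{S}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{A note on masking in noisy confirmatory factor analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leeb showed that a latent factor is identifiable exactly when a non-empty set of items separates it from each other factor. The asymptotic condition of Chen, Li and Zhang requires a non-negligible set. We ask what is required when the data are noisy. For any design, with block sizes and noise level following power laws, we give necessary and sufficient conditions for consistent estimation of each factor, and of the loadings of each detectable factor. The answer depends on how different blocks of items share factors that are too weak to be detected. We evaluate it in closed form for two classes of designs, and show that deciding it is coNP-hard in general.
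\end{abstract}

\section{Introduction}

Suppose that $N$ subjects answer $J$ items, and that we observe
\begin{align}
Y = M + \sigma Z, \qquad M = \Theta A^T,
\end{align}
where $Z$ has independent standard Gaussian entries. The columns $\Theta_1,\dots,\Theta_K$ of $\Theta$ are the latent factors, and the columns $A_1,\dots,A_K$ of $A$ are their loadings. A known binary design matrix $Q$ says which entries of $A$ may be non-zero. We wish to recover the direction of a single column of $\Theta$ or of $A$.

Say that an item \emph{separates} $k$ from $l$ if it loads on factor $k$ but not on factor $l$. When there is no such item, Leeb \cite{leeb} says that $k$ \emph{masks} $l$. He proves that $\Theta_k$ is identifiable from $M$ if and only if $k$ masks no other factor, and that $A_k$ is identifiable if and only if no other factor masks $k$. The earlier condition of Chen, Li and Zhang \cite{clz} asks that the separating items make up a positive fraction of all items. There is a wide gap between ``non-empty'' and ``non-negligible'', and it is natural to ask where in this gap estimation from $Y$ becomes possible.

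We answer this question with a version of masking that depends on the noise level. The relevant scale is $n_* = \sigma^4/N$, since the singular values of a block of far fewer than $n_*$ items do not stand out from the noise \cite{bbp}. Factors that occur only in such blocks will be called hidden. If there are none, Leeb's notion of masking remains the right one. Otherwise the answer cannot be found by examining the blocks one at a time. For instance, let $k$ load on every item, and let the blocks separating it from $l$ have about $n$ items each. The threshold is then
\begin{align}
n \asymp n_*^{\chi/(\chi+1)},
\end{align}
where $\chi$ is a packing number of the hypergraph that these blocks form on the hidden factors. In other designs, $\Theta_k$ can be made estimable by adding an undetectable block that does not load on $k$ at all.

Section \ref{sec-model} sets up the model. Section \ref{sec-main} contains the results and their proofs. Section \ref{sec-discussion} gives examples and a comparison with earlier work.

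\section{Definitions and model description}
\label{sec-model}

For $S \subset \{1,\dots,K\}$, let $\RR(S)$ be the set of items whose row of $Q$ has support exactly $S$, and let $n_S = |\RR(S)|$. We call $S$ a \emph{pattern} if $n_S>0$. The number $K$ and the family of patterns stay fixed as $N \to \infty$. We assume that patterns are non-empty and that every factor lies in one. The noise level $\sigma$ is known. We write $B_{[\RR,S]}$ for a submatrix, $\R^S$ for a coordinate subspace of $\R^K$, and $\|B\|$ for the operator norm.

\vspace{1em}
\noindent\textbf{Model Assumptions}
\begin{enumerate}
\item For each pattern, $n_S \ge |S|$ and $n_S \asymp N^{\alpha_S}$, where $0 \le \alpha_S \le 1$.
\item $n_* = \sigma^4/N \asymp N^\beta$, where $\beta<1$ is different from every $\alpha_S$.
\item $A$ vanishes wherever $Q$ does.
\item \label{as-kappa} For a constant $\kappa$, the singular values of $\Theta/\sqrt N$ and of each $A_{[\RR(S),S]}/\sqrt{n_S}$ lie in $[1/\kappa,\kappa]$.
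\end{enumerate}

Assumption \ref{as-kappa} takes the place of the independence and boundedness assumptions of \cite{leeb}. Constant noise corresponds to $\beta=-1$, and $\beta<1$ means that $\sigma^2=o(N)$.

\begin{definition}
$\Theta_k$ is \emph{estimable} if there is a possibly randomized estimator $\wh\Theta_k$ such that, for every $\kappa$, $\E \sin\angle(\wh\Theta_k,\Theta_k) \to 0$ uniformly over the pairs $(\Theta,A)$ satisfying the assumptions. Estimability of $A_k$ is defined in the same way.
\end{definition}

By a diagonal argument, it is enough to find a separate estimator for each $\kappa$.

\begin{definition}
A pattern $S$ is \emph{strong} if $\alpha_S>\beta$, and \emph{weak} otherwise. We let $U$ be the union of the strong patterns. Its complement $H$ is the set of \emph{hidden} factors. A \emph{word} is a sequence $w=(S_1,\dots,S_q)$ of weak patterns, called its letters. It is \emph{visible} if $q \le 1$ or
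\begin{align}
\sum_{i=1}^q (\beta-\alpha_{S_i}) < \beta .
\end{align}
\end{definition}

There are finitely many visible words, and a subword of a visible word is visible.

\begin{definition}
A \emph{configuration} consists of a basis $t_1,\dots,t_K$ of $\R^K$ with $\spn\{t_m : m \in U\} = \R^U$ and, for each pattern $S$, a positive semidefinite matrix $G_S$ with range $V_S = \spn\{t_m : m\in S\}$. The \emph{moment} of a word $w$ is the $U\times U$ block of $G_w = G_{S_1}\cdots G_{S_q}$. Two configurations are \emph{equivalent} if they have the same $G_S$ for every strong pattern and the same moment for every visible word.
\end{definition}

Here $t_m$ stands for $\Theta_m$ in orthonormal coordinates, and $G_S$ for the average outer product of the columns of $M$ with pattern $S$. We write $G^{UU}, G^{UH}, G^{HU}, G^{HH}$ for the blocks of $G$.

\begin{rmk}
\label{rmk-excursion}
For $q \ge 2$, call $G_{S_1}^{UH}G_{S_2}^{HH}\cdots G_{S_{q-1}}^{HH}G_{S_q}^{HU}$ the \emph{excursion} of $w$. By block multiplication, the moment of $w$ is its excursion plus a polynomial in the $G_S^{UU}$ and the excursions of shorter subwords. Hence the visible moments agree if and only if the blocks $G_S^{UU}$ of the weak patterns and the visible excursions agree.
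\end{rmk}

\begin{definition}
For distinct $k,l\in U$, we say that $k$ \emph{$\beta$-masks} $l$ if there are equivalent configurations $(t,G)$ and $(\wt t,\wt G)$ with
\begin{align}
\label{eq-mask}
\wt t_k \notin \spn\{t_m : m \ne l\}.
\end{align}
\end{definition}

\begin{rmk}
If $k$ masks $l$ then it $\beta$-masks $l$: as in \cite{leeb}, take $\wt t_k = t_k+t_l$ and change nothing else. The converse holds if $H$ is empty, since equivalent configurations then have the same spaces $V_S$. In general, $\beta$-masking is the solvability of a finite system of polynomial equations and inequalities that does not involve $N$.
\end{rmk}

\section{Main results}
\label{sec-main}

The first two theorems are the noisy counterparts of the two theorems of \cite{leeb}. The \emph{dominant} patterns of $k$ are those with the largest $\alpha_S$ among the patterns containing $k$.

\begin{thm}
\label{thm-theta}
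$\Theta_k$ is estimable if and only if $|\supp(Q_k)|/\sigma^2\to\infty$ (which implies $k \in U$) and $k$ does not $\beta$-mask any $l \in U\setminus\{k\}$.
\end{thm}

\begin{thm}
\label{thm-a}
Let $k\in U$. Then $A_k$ is estimable if and only if no $l\ne k$ belonging to a dominant pattern of $k$ $\beta$-masks $k$.
\end{thm}

The next two theorems evaluate the criterion. Fix distinct $k,l \in U$, and call a pattern \emph{separating} if it contains $k$ but not $l$.

\begin{definition}
An \emph{$r$-packing} of a non-empty family $\Sep$ of patterns is a list of disjoint sets $H_1,\dots,H_{\lceil r/2\rceil}\subset H$ with the following property. Every $S \in \Sep$ has at least two elements in each $H_i$ with $i \le r/2$ and, if $r$ is odd, at least one element in the last set. We let $\chi(\Sep)$ be the largest $r\ge0$ for which there is an $r$-packing.
\end{definition}

\begin{thm}
\label{thm-packing}
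If $k$ $\beta$-masks $l$, then every non-empty family $\Sep$ of separating patterns satisfies
\begin{align}
\label{eq-packing}
\chi(\Sep)\ge1 \qquad\text{and}\qquad \min_{S\in\Sep}\alpha_S \le \frac{\chi(\Sep)}{\chi(\Sep)+1}\,\beta .
\end{align}
Conversely, suppose that the separating patterns have a common exponent, and that every pattern meeting $H$ contains $k$ or $l$. If \eqref{eq-packing} holds for the family of all separating patterns, then $k$ $\beta$-masks $l$.
\end{thm}

\begin{thm}
\label{thm-testlet}
Suppose that each pattern contains at most one hidden factor. Then $k$ $\beta$-masks $l$ if and only if every separating pattern $S$ contains a hidden factor $m$, and $\alpha_S+\alpha_{S'}\le\beta$ for every pattern $S'$, including $S$ itself, that contains $m$ but not $l$.
\end{thm}

\subsection{Technical lemmas}

Throughout, $\tau=\sigma^2$ and $y_S=n_S/n_*$. Thus $y_S \to \infty$ for strong patterns, and $y_S\to0$ at a polynomial rate for weak ones. A word of length at least two is visible exactly when $n_*\prod_i y_{S_i}\to\infty$, and otherwise this product is bounded. We use the usual norm bounds for Gaussian and Wishart matrices, Bernstein's inequality and the Davis--Kahan theorem, all found in \cite{vershynin}.

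\paragraph{Estimating the visible moments.}
Write $\Theta=\sqrt N\,OT$, where $O$ has orthonormal columns and the columns $t_m$, $m\in U$, of the $K \times K$ matrix $T$ span $\R^U$. Put $\bar M_S=M_{[:,\RR(S)]}/\sqrt{Nn_S}$, and define $\bar Y_S$ likewise. If the columns of $P_S$ are an orthonormal basis for the row space of $\bar M_S$, then
\begin{align}
\label{eq-rep}
\bar M_S=OD_SP_S^T
\end{align}
for a $K\times|S|$ matrix $D_S$. The matrices $G_S=D_SD_S^T$ complete a configuration. Each $D_S$ is $T_{[:,S]}$ times a square matrix, and both this matrix and $T$ have singular values in $[1/\kappa,\kappa]$. The tuples $(T,(D_S))$ with these properties form a compact set $\mathcal C_\kappa$ that does not depend on $N$.

\begin{lem}
\label{lem-estimate}
For a suitable data-dependent choice of the bases $P_S$, the following can be estimated with error $o_P(1)$ in operator norm, uniformly for fixed $\kappa$: the matrices $P_S$ for strong $S$, and the matrices $D_S^TG_wD_{S'}$ for strong $S,S'$ and visible $w$, including the empty word.
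\end{lem}

\begin{proof}
We may assume that we have any fixed number $c$ of independent copies of $Y$, at the cost of multiplying $\tau$ by $c$. To obtain them, apply an orthogonal matrix with constant first column to $(Y,\sigma Z_2,\dots,\sigma Z_c)$, with fresh Gaussian $Z_i$, and rescale; see \cite{bbh}.

For strong $S$, let $\wh P_S$ hold the top $|S|$ right singular vectors of the first copy of $\bar Y_S$. The matrix $\bar Y_S^T\bar Y_S-\bar M_S^T\bar M_S$ differs from a multiple of the identity by $O_P(\sqrt{\tau/N}+y_S^{-1/2})=o_P(1)$. So $\|\wh P_S-P_S\|=o_P(1)$ for a suitable $P_S$. Now form
\begin{align}
\wh P_S^T\,\bar Y_S^T\,(\bar Y_{S_1}\bar Y_{S_1}^T)\cdots(\bar Y_{S_q}\bar Y_{S_q}^T)\,\bar Y_{S'}\,\wh P_{S'},
\end{align}
taking each $\bar Y$ from a new copy, and expand each $\bar Y$ into signal plus noise. The term with no noise is $D_S^TG_wD_{S'}+o_P(1)$.

For any other term, apply the identity $\E\|BZC\|_F^2=\|B\|_F^2\|C\|_F^2$ repeatedly. The signal matrices and the $\wh P_S$ have bounded Frobenius norm. So the mean squared norm of the term is at most a constant times a product over the maximal runs of consecutive noise matrices. A run contributes the product of its entry variances and its inner dimensions.

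Suppose a run meets $s$ consecutive letters of $S,S_1,\dots,S_q,S'$. Up to constants, a letter met in one matrix contributes $\tau/(Nn)=1/(\tau y)$, where $n$ and $y$ refer to that letter. A letter met in two matrices contributes $\tau^2/(N^2n)=1/(Ny)$. Each of the $s-1$ junctions between letters contributes $N$.

If $s=1$, the total is $O(\tau/N)=o(1)$. If $s\ge2$, at most two letters are met in one matrix, so the total is $O(1/(n_*\prod y))$, the product being over the $s$ letters. When two or more of these letters are weak, this tends to zero by visibility. Otherwise all letters but at most one are strong, and it tends to zero because $n_*y=n\ge1$ for every letter.
\end{proof}

\paragraph{Two priors.}
Fix two equivalent configurations and a number $0<\delta\le1$. We attach a prior on $(\Theta,A)$ to the first configuration, and treat the second in the same way. Let $N'=N-|U|$, let $\Xi$ be an $N'\times|H|$ standard Gaussian matrix, and set
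\begin{align}
\Theta=\begin{pmatrix}\sqrt N I_U&0\\0&\delta\,\Xi\end{pmatrix}T, \qquad T=[t_1,\dots,t_K].
\end{align}
For $j \in \RR(S)$, row $j$ of $A$ is $(T^{-1}v_j)^T$, with $v_j\in V_S$ chosen as follows. If $S$ is strong, the $v_j$ are deterministic, are the same for both priors, and satisfy $\sum_j v_jv_j^T=n_SG_S$. If $S$ is weak, they are independent $N(0,G_S)$ vectors. The smallest $\kappa$ for which assumption \ref{as-kappa} holds is then bounded in probability.

Let $\PP$ and $\wt\PP$ be the two resulting laws. A \emph{consistent test} is a sequence of events $F$, determined by $Y$, with $\PP(F)\to0$ and $\wt\PP(F)\to1$. We will show that none exists if $\delta$ is small. If $H$ is empty, the two laws of $Y$ coincide, so assume that it is not. Let $n$ be the total number of weak items and $y=n/n_*$. For large $N$ we have $1\le n\le n_*\le\tau\le N$.

The strong columns of $Y$ have the same law under both priors and are independent of the rest, so we discard them. In a weak column $j \in \RR(S)$, the first $|U|$ entries are $N(0,N\Sigma_S)$ under both priors, where $\Sigma_S=G_S^{UU}+(\tau/N)I$. Multiply them by $(N\Sigma_S)^{-1/2}$ to get a standard Gaussian vector $\zeta_j$. The data now consist of $\zeta=(\zeta_j)$ and the $N'\times n$ matrix of remaining entries,
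\begin{align}
R=\Xi B^T+\sigma Z.
\end{align}
Given $\zeta$, the rows $b_j$ of $B$ are independent, and
\begin{align}
b_j\sim N(\delta\Lambda_S\zeta_j,\ \delta^2C_S),\qquad
\Lambda_S=G_S^{HU}\Sigma_S^{-1/2},\qquad C_S=G_S^{HH}-\Lambda_S\Lambda_S^T .
\end{align}
Since $C_S$ is positive semidefinite, $\Lambda_S$ and $C_S$ are bounded.

\begin{lem}
\label{lem-poly}
There is an integer $d$, not depending on $N$ or $\delta$, with the following property. If a consistent test exists, then one exists of the form $\{p(\zeta,R)>0\}$, where $p$ is a polynomial of degree at most $d$.
\end{lem}

\begin{proof}
We reweight the prior slightly, so that the likelihood becomes a Gaussian integral. Put $L=\log N$, $W=(R^TR-N'\tau I)/\tau^2$, and
\begin{align}
\EE=\{\|\zeta\|_F^2\le Ln,\ \|W\|\le L\sqrt y\},\qquad
\TT=\{\|\Xi\|_F^2\le L^2N,\ \|B\|_F^2\le L^2n\}.
\end{align}
Given $B$, the rows of $R$ are independent $N(0,\tau I+BB^T)$, and $\|B\|^2=O_P(n)$. Hence $\|W\|=O_P(\sqrt y+y)$, and $\EE$ has probability tending to one under both laws.

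Let $\Gamma=\E B^TB$, and define
\begin{align}
\Delta=\frac1{2\tau}\tr\big[(\Xi^T\Xi-N'I)(B^TB-\Gamma)\big],\qquad
\mu(F)=\E\big[e^\Delta 1_{F\cap\EE}\big].
\end{align}
Put $a_1=\|\Xi^T\Xi-N'I\|_F/\sqrt N$ and $a_2=\|B^TB-\Gamma\|_F/\sqrt n$, so that $|\Delta|\le\sqrt y\,(a_1^2+a_2^2)/4$. As $a_1,a_2=O_P(1)$, we have $\Delta=o_P(1)$, and therefore
\begin{align}
\label{eq-contig1}
\PP(F)\le e\,\mu(F)+o(1).
\end{align}
On $\TT$ we have $a_1=O(L^2\sqrt N)$ and $a_2=O(L^2\sqrt n)$. Bernstein's inequality thus gives $\PP(\TT,\,a_i>x)\le Ce^{-cx^2/L^2}$ for all $x>0$. Since $L^2\sqrt y\to0$, it follows that $\E[e^{2\Delta}1_\TT]=O(1)$.

We now compute the density $f$ of $\mu$ with respect to the law of $(\zeta,\sigma Z)$. The weight $e^\Delta$ cancels the quartic term $\|\Xi B^T\|_F^2$ in the log-likelihood. On $\EE$, with $(\zeta,R)$ held fixed,
\begin{align}
\label{eq-density}
f\ \propto\ \E_{\Xi,B|\zeta}\exp\Big(\frac{\langle R,\Xi B^T\rangle}{\tau}-\frac{\tr(\Xi^T\Xi\,\Gamma)}{2\tau}-\frac{N'\|B\|_F^2}{2\tau}\Big).
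\end{align}
Stack the $b_j$ into a vector $b$, and let $\bar b$ and $\mathbf C$ be its mean and covariance given $\zeta$. Integrating out $\Xi$ leaves a constant times $\exp(b^T\mathbf Wb/2)$, where
\begin{align}
\mathbf W=W\otimes\Omega+\frac{N'}{\tau}I\otimes(\Omega-I),\qquad \Omega=(I+\Gamma/\tau)^{-1}.
\end{align}
On $\EE$ we have $\|\mathbf W\|=O(L\sqrt y)$ and $\|\bar b\|^2=O(Ln)$. Integrating out $b$ gives
\begin{align}
\label{eq-logf}
\log f=\mathrm{const}-\tfrac12\log\det(I-\mathbf{CW})+\tfrac12\,\bar b^T\mathbf W(I-\mathbf{CW})^{-1}\bar b .
\end{align}

For $(\zeta,R)\in\EE$, tilting the prior by the exponential in \eqref{eq-density} gives a Gaussian law for $(\Xi,B)$. Under this law, $b$ has mean $(I-\mathbf{CW})^{-1}\bar b$ and covariance $(I-\mathbf{CW})^{-1}\mathbf C$. Given $B$, the matrix $\Xi$ has mean $RB\Omega/\tau$, and its rows have covariance $\Omega$. Since $\|R\|^2\le2N\tau$, the means of $\|B\|_F^2$ and $\|\Xi\|_F^2$ are $O(Ln)$ and $O(LN)$. By Markov's inequality, $\TT$ carries at least half of the integral \eqref{eq-density}. Hence
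\begin{align}
\label{eq-contig2}
\mu(F)\le2\,\E\big[e^\Delta1_\TT1_F\big]\le C\,\PP(F)^{1/2}.
\end{align}

All of this applies equally to $\wt\PP$, giving $\wt\mu$ and $\wt f$. Truncating the power series in \eqref{eq-logf} after $s$ terms causes an error $O(Ln(CL\sqrt y)^s)$ on $\EE$. This tends to zero for some $s$ depending only on the exponents. So there is a polynomial $p(\zeta,R)$ of bounded degree with $|p-\log(\wt f/f)|\le1$ on $\EE$.

If $F$ is a consistent test, then \eqref{eq-contig2} gives $\int\min(f,\wt f)\le\mu(F)+\wt\mu(F^c)\to0$. Both $\mu(p>0)$ and $\wt\mu(p\le0)$ are at most $e\int\min(f,\wt f)$. By \eqref{eq-contig1}, the test $\{p>0\}$ is consistent.
\end{proof}

The next proof uses the low-degree method of \cite{sw,rswy}.

\begin{lem}
\label{lem-lowdegree}
For each $d$ there is a constant $C$, not depending on $\delta$, such that for large $N$ every polynomial $p(\zeta,R)$ of degree at most $d$ satisfies $|\wt\E p-\E p|\le C\delta\,(\E p^2)^{1/2}$.
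\end{lem}

\begin{proof}
Regard $p$ as a function of $\zeta$ and $R/\sigma=X+Z$, where $X=\Xi B^T/\sigma$. Consider the formal power series $\varphi(\omega)=\E[e^{\langle\omega,X\rangle}\mid\zeta]$ and its analogue $\wt\varphi$, and write $\wt\varphi/\varphi=\sum_g\rho_g\omega^g$. We view a multi-index $g$ as a bipartite multigraph on subjects and items, with $|g|$ edges and no isolated vertices.

Let $\bar p(x)=\E_Zp(\zeta,x+Z)$. Taylor's formula gives $\E[p\mid\zeta]=(\varphi(\partial)\bar p)(0)$, and likewise for $\wt\varphi$. Gaussian integration by parts then gives
\begin{align}
\wt\E[p\mid\zeta]=\sum_{|g|\le d}\rho_g\,\E[\partial^gp\mid\zeta]=\sum_{|g|\le d}\rho_g\,\E[p\,\mathrm{He}_g(Z)\mid\zeta].
\end{align}
The Hermite polynomials $\mathrm{He}_g(Z)$ are orthogonal, have squared norms $g!$, and are independent of $\zeta$. As $\rho_0=1$, the Cauchy--Schwarz inequality reduces the lemma to the bound $\sum_{1\le|g|\le d}\E\rho_g^2=O(\delta^2)$.

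We use three properties of the coefficients. First, $\rho_g$ is $(\delta/\sigma)^{|g|}$ times a polynomial, of bounded degree and with bounded coefficients, in the $\zeta_j$ of the items of $g$. Second, $\rho_g=0$ unless every subject has even degree, because both series are even in each row of $\omega$. Third, $\rho_g$ and $\E\rho_g^2$ are multiplicative over the connected components of $g$, by independence. It is therefore enough to sum over connected graphs. These have finitely many shapes, where a shape records the pattern of each item.

Take a shape with $v$ subjects and with items of patterns $S_1,\dots,S_q$. We may assume $|g|\ge2v$. Since $N=\tau^2/n_*$ and $\tau\ge n_*$, the graphs of this shape contribute at most a constant times
\begin{align}
\label{eq-count}
\delta^2\,N^v\tau^{-|g|}\prod_{i=1}^q n_{S_i}\ \le\ \delta^2\,n_*^{\,v+q-|g|}\prod_{i=1}^q y_{S_i}.
\end{align}
If $g$ is not a tree, then $v+q-|g|\le0$, and \eqref{eq-count} is $O(\delta^2)$. If $g$ is a tree, the exponent of $n_*$ is one. The bound is then still $O(\delta^2)$ if the items along some path of $g$ spell a word that is not visible.

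There remain the trees in which every path spells a visible word. We claim that $\rho_g=0$ for these. Let $g'$ be a subgraph of $g$, and compute $\E[X^{g'}\mid\zeta]$ by Wick's formula. The edges at each subject are paired, and the edges at each item are either paired or assigned the mean of $b_j$. Because $g'$ is a forest, following the pairings splits it into paths from one item to another. Apart from powers of $\delta/\sigma$, a path through items $j_1,\dots,j_s$ with patterns $S_1',\dots,S_s'$ contributes
\begin{align}
\zeta_{j_1}^T\Lambda_{S_1'}^TC_{S_2'}\cdots C_{S_{s-1}'}\Lambda_{S_s'}\zeta_{j_s}.
\end{align}
The matrix in the middle is a polynomial in the $\Sigma_S^{-1/2}$ and in excursions of subwords of $(S_1',\dots,S_s')$. By Remark \ref{rmk-excursion}, it is the same for both configurations. Thus $\varphi$ and $\wt\varphi$ have the same coefficient at every subgraph of $g$, and $\rho_g=0$.
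\end{proof}

\begin{lem}
\label{lem-notest}
If $\delta$ is small enough, there is no consistent test between $\PP$ and $\wt\PP$.
\end{lem}

\begin{proof}
Suppose there is one, and take the non-zero polynomial $p$ of Lemma \ref{lem-poly}. Under either law, $p$ has degree at most $2d$ in Gaussian variables. Hypercontractivity \cite[Chapter 5]{janson} gives $\E|p|\ge c_d(\E p^2)^{1/2}$, with $c_d>0$ depending only on $d$. Also, $\E\max(p,0)\le(\E p^2)^{1/2}\PP(p>0)^{1/2}$. Hence $\E p\le-(c_d-o(1))(\E p^2)^{1/2}$. In the same way, $\wt\E p\ge0$ for large $N$. This contradicts Lemma \ref{lem-lowdegree} when $C\delta<c_d$.
\end{proof}

\paragraph{From moments to packings.}
The last lemma is purely linear-algebraic.

\begin{lem}
\label{lem-packing}
Let $\Sep$ be a non-empty family of weak separating patterns, and let $r \ge 1$. Suppose two configurations satisfy \eqref{eq-mask} and have the same moments for all words of length at most $r$ with letters in $\Sep$. Then $\chi(\Sep)\ge r$.
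\end{lem}

\begin{proof}
Let $s=\lfloor r/2\rfloor$. Let $F_i$ be the span of the vectors $G_wx$, where $x\in F_0=\R^U$ and $w$ is a word in $\Sep$ of length at most $i$. For words of length at most $s$, the inner products of these vectors are determined by the given moments. After applying an orthogonal map fixing $F_0$ to the second configuration, we may therefore assume that $G_wx=\wt G_wx$ for all such words. Then $G_S=\wt G_S$ on $F_{i-1}$ for $S\in\Sep$ and $1 \le i\le s$. If $r$ is odd, we also have $\Pi_sG_S\Pi_s=\Pi_s\wt G_S\Pi_s$, where $\Pi_i$ is the orthogonal projection onto $F_i$.

Put $L_i=F_i\cap F_{i-1}^\perp$ for $1\le i\le s$, and $L_{s+1}=F_s^\perp$. We will use the identity
\begin{align}
\label{eq-range}
\Pi_iV_S=\mathrm{range}(\Pi_iG_S^{1/2})=\mathrm{range}(\Pi_iG_S\Pi_i)
\end{align}
and its analogue for $\wt V_S$.

Fix $S\in\Sep$. By \eqref{eq-mask}, the vector $v=\wt t_k \in F_0$ lies in $\wt V_S$ but not in $V_S$. The spaces $V_S\cap F_0$ and $\wt V_S\cap F_0$ both have dimension $|S\cap U|$, so some $v'\in F_0$ lies in $V_S$ but not in $\wt V_S$. The vectors $v$ and $v'$ are linearly independent modulo $V_S\cap\wt V_S$.

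Let $1\le i\le s$. By \eqref{eq-range}, the space $G_SF_{i-1}=\wt G_SF_{i-1}$ contains vectors $z,z'$ with $\Pi_{i-1}z=v$ and $\Pi_{i-1}z'=v'$. This space lies in $F_i \cap V_S\cap\wt V_S$. So $z-v$ and $z'-v'$ are linearly independent elements of $L_i\cap(V_S+F_0)$. If $r$ is odd, \eqref{eq-range} also gives $z\in V_S$ with $\Pi_sz=v$. Then $z-v$ is a non-zero element of $L_{s+1}\cap(V_S+F_0)$.

Now record each vector by its coefficients on $t_m$, $m\in H$. This identifies $F_0^\perp=L_1\oplus\dots\oplus L_{s+1}$ with $\R^H$, so bases of the $L_i$ together form an invertible matrix. Some term in the Laplace expansion of its determinant along these groups of columns is non-zero. This term gives a partition $H=H_1\cup\dots\cup H_{s+1}$, not depending on $S$, such that a vector in $L_i$ is determined by its coefficients in $H_i$. The recorded coefficients of a vector in $V_S+F_0$ vanish outside $S$. Hence $|S\cap H_i|\ge\dim(L_i\cap(V_S+F_0))$, and we have an $r$-packing.
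\end{proof}

\subsection{Proof of Theorem \ref{thm-theta}}

Suppose first that $|\supp(Q_k)|=O(\sigma^2)$. Fix an admissible $A$, draw $\Theta$ with standard Gaussian entries, and reveal all of its columns but the $k$th. Since $\|A_k\|^2=O(\sigma^2)$, the posterior of $\Theta_k$ is an isotropic Gaussian with variance bounded below. With high probability, $\Theta_k$ then has distance of order $\sqrt N$ from any estimated line, while its norm is of order $\sqrt N$. So it is not estimable.

Suppose next that $k$ $\beta$-masks $l$, and form the two priors from configurations satisfying \eqref{eq-mask}. Under each prior $\Theta_k$ is deterministic, and its two values make a fixed positive angle. Since $\kappa$ is bounded in probability, estimability would give a consistent test. This contradicts Lemma \ref{lem-notest}.

Finally, suppose that both conditions of the theorem hold. Fix $\kappa$ and a dominant pattern $S_0$ of $k$. For a point of $\mathcal C_\kappa$, let $\Psi$ be the list of matrices $D_S^TG_wD_{S'}$ in Lemma \ref{lem-estimate}, and let $x \ne 0$ be the solution of $D_{S_0}x=t_k$. Both are continuous on $\mathcal C_\kappa$.

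Consider two points with the same $\Psi$. The columns of the strong $D_S$ span $\R^U$, and the empty word gives their Gram matrix. So an orthogonal map of $\R^U$, which changes neither $\Psi$ nor $x$, makes the strong $D_S$ of the two points equal. The two configurations are then equivalent. By hypothesis their vectors $t_k$ are parallel, and hence so are their vectors $x$. By compactness, the line through $x$ is a uniformly continuous function of $\Psi$.

From a finite $1/N$-net of $\mathcal C_\kappa$, choose the point whose $\Psi$ is closest to the estimate in Lemma \ref{lem-estimate}. Its vector $\wh x$ satisfies $\sin\angle(\wh x,x)=o_P(1)$. By \eqref{eq-rep}, $\Theta_k=\sqrt N\,\bar M_{S_0}P_{S_0}x$, and the singular values of $\bar M_{S_0}P_{S_0}$ are bounded above and below. Since $\|\bar Y_{S_0}-\bar M_{S_0}\|=O_P(\sigma/\sqrt{n_{S_0}})=o_P(1)$, the estimator $\bar Y_{S_0}\wh P_{S_0}\wh x$ is consistent in angle. \qed

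\subsection{Proof of Theorem \ref{thm-a}}

Let $t_1^*,\dots,t_K^*$ be the dual basis of $t_1,\dots,t_K$, and let $V$ be the sum of the spaces $V_S$ over the dominant patterns of $k$. These patterns are strong, so equivalent configurations have the same $V$. The functionals $t_k^*$ and $\wt t_k^{\,*}$ are non-zero on $V$. They are proportional on $V$ exactly when $\langle t_k^*,\wt t_l\rangle=0$ for all $l\ne k$ in dominant patterns. Thus the condition of the theorem says that they are proportional on $V$ for every pair of equivalent configurations. Note also that the non-dominant patterns carry a vanishing fraction of $\|A_k\|^2$.

Suppose the condition holds. By \eqref{eq-rep}, the restriction of $A_k$ to $\RR(S)$ is $\sqrt{n_S}\,P_Sz_S$, where $z_S=D_S^Tt_k^*$. Stack the $z_S$ of the dominant patterns into a vector $z$. As in the previous proof, $\Psi$ determines the line through $z$, and we obtain $\wh z$ with $\sin\angle(\wh z,z)=o_P(1)$. Estimate $A_k$ by $\sqrt{n_S}\,\wh P_S\wh z_S$ on each dominant pattern, and by zero elsewhere. This is consistent in angle because the dominant $n_S$ are comparable.

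Suppose the condition fails, and form the two priors from a pair of configurations that violates it. On the dominant items, the two values of $A_k$ are $(\langle t_k^*,v_j\rangle)_j$ and $(\langle\wt t_k^{\,*},v_j\rangle)_j$, with the same $v_j$. The matrix $\sum_jv_jv_j^T$ has bounded condition number on $V$, so the sine of the angle between these two vectors is bounded below. Estimability would again contradict Lemma \ref{lem-notest}. \qed

\subsection{Proof of Theorem \ref{thm-packing}}

Suppose $k$ $\beta$-masks $l$. By \eqref{eq-mask}, $V_S\ne\wt V_S$ for every separating $S$, so these patterns are weak. Let $\alpha=\min_{S \in \Sep}\alpha_S<\beta$, and let $r$ be the least positive integer with $\alpha\le\beta r/(r+1)$. Either $r=1$ or $r(\beta-\alpha)<\beta$, so all words in $\Sep$ of length at most $r$ are visible. Lemma \ref{lem-packing} gives $\chi(\Sep)\ge r$, and \eqref{eq-packing} follows.

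For the converse, let $\alpha$ be the common exponent, $r=\chi(\Sep)$ and $s=\lfloor r/2\rfloor$. Take an $r$-packing, put $H_0=\{k,l\}$, and let $H_*$ be the union of $H_0$ and the sets of the packing. Let $\phi \in \R^K$ be the indicator vector of $H_*$. Let $\wt\phi$ have the same support, with distinct non-zero entries and $\wt\phi_l=1$. In terms of the standard basis, set
\begin{align}
t_l=\wt t_l=e_l,\qquad t_m=e_m-\phi_me_l,\qquad\wt t_m=e_m-\wt\phi_me_l\qquad(m\ne l).
\end{align}
Then $\wt t_k=t_k+(1-\wt\phi_k)t_l$, so \eqref{eq-mask} holds.

A non-separating pattern $S$ either contains $l$ or, by hypothesis, is disjoint from $H_*$. In both cases $V_S=\wt V_S=\R^S$, and we let $G_S=\wt G_S$ be the diagonal projection onto this space.

For a separating pattern, $V_S=\R^{S\cup\{l\}}\cap\phi^\perp$, and likewise for $\wt V_S$. Put $I_i=(S\cup\{l\})\cap H_i$. Let $G_S^0$ be the sum of the orthogonal projections onto the spaces
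\begin{align}
\R^{S\setminus H_*}\qquad\text{and}\qquad\R^{I_{i-1}\cup I_i}\cap\{\phi,\wt\phi\}^\perp,\quad1\le i\le s.
\end{align}
If $r$ is even, let $G_S$ be $G_S^0$ plus the orthogonal projection onto $\R^{I_s}\cap\phi^\perp$. If $r$ is odd, let
\begin{align}
\label{eq-odd}
G_S=G_S^0+\sum_{m\in I_s}\ \sum_{m'\in I_{s+1}}\Big(e_m-\frac{\phi_m}{\phi_{m'}}e_{m'}\Big)\Big(e_m-\frac{\phi_m}{\phi_{m'}}e_{m'}\Big)^T.
\end{align}
Define $\wt G_S$ from the same $G_S^0$, with $\wt\phi$ in place of $\phi$.

We check the ranges. A vector of $\R^{S\cup\{l\}}$ in the kernel of $G_S$ vanishes outside $H_*$, and it is a combination of $\phi$ and $\wt\phi$ on each $I_{i-1}\cup I_i$ with $i \le s$. These combinations agree, because $|I_i|\ge2$ makes $\phi$ and $\wt\phi$ independent on $I_i$ for $i\le s$. The last term of $G_S$ then forces the vector to be a multiple of $\phi$ on all of $S\cup\{l\}$. Such multiples do lie in the kernel. So $G_S$ has range $V_S$, and similarly $\wt G_S$ has range $\wt V_S$.

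It remains to check equivalence. Separating patterns meet $H$, so they are weak. Give level $i$ to the indices in $H_i$, and level $0$ to all others. The non-zero entries of our matrices join indices whose levels differ by at most one, and only separating patterns can change the level. Moreover, $G_S$ and $\wt G_S$ differ only in entries whose two levels sum to at least $r$. For odd $r$, this is because the $I_s\times I_s$ block of the sum in \eqref{eq-odd} does not depend on $\phi$.

An entry of a moment is a sum over walks that start and end at level $0$. A walk that uses a differing entry must therefore use at least $r+1$ separating letters. By \eqref{eq-packing}, $(r+1)(\beta-\alpha)\ge\beta$, so its word is not visible. \qed

\subsection{Proof of Theorem \ref{thm-testlet}}

Suppose $k$ $\beta$-masks $l$, and let $S$ be separating. Since $\chi(\{S\})=|S\cap H|$, Theorem \ref{thm-packing} shows that $S$ contains a hidden factor $m$ and that $2\alpha_S\le\beta$. Suppose, for contradiction, that $S'$ contains $m$ but not $l$, and that $\alpha_S+\alpha_{S'}>\beta$. Then the words $(S,S')$ and $(S',S')$ are visible.

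Let $t_m^U$ be the projection of $t_m$ onto $\R^U$, and let $\eta$ be the unit vector along its projection onto $\R^H$. Then $G_S^{UH}=u\eta^T$ and $G_{S'}^{UH}=u'\eta^T$ for some vectors $u,u'$, and similarly for the second configuration. Equality of the two visible excursions says that $uu'^T=\wt u\,\wt u'^T$ and $u'u'^T=\wt u'\,\wt u'^T$.

If $u'\ne0$, it follows that $\wt u=\pm u$, so the moments of $(S,S)$ agree. Lemma \ref{lem-packing} then gives $|S\cap H|\ge2$, a contradiction. If $u'=0$, then $G_{S'}$ is block diagonal, so $t_m^U\in V_{S'}$. The range of $G_S^{UU}$ is spanned by $t_m^U$ and the $t_i$ with $i\in S\cap U$. None of these vectors involves $t_l$, so this range does not contain $\wt t_k$. But the range of $\wt G_S^{UU}=G_S^{UU}$ does contain $\wt t_k$, again a contradiction.

For the converse, take $t_m=e_m$ for $m\in U$ and $t_m=e_m+e_l$ for $m\in H$. Let the second basis be the same, except that $\wt t_k=e_k+e_l$. For non-separating $S$ we have $V_S=\wt V_S$, and we let $G_S=\wt G_S$ be the orthogonal projection onto this space. It is diagonal if $l\in S$. For separating $S$ with hidden factor $m$, let $G_S=\sum_{i\in S}t_it_i^T$. Define $\wt G_S$ by replacing $t_k$ in this sum with $\wt t_k-\wt t_m=e_k-e_m$. The ranges are correct, and $G_S^{UU}=\wt G_S^{UU}$.

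In either configuration, an excursion vanishes unless all its letters contain the same hidden factor and its first and last letters omit $l$. It can differ between the configurations only if it also has a separating letter $S$. In that case it has, in another position, a letter $S'$ that omits $l$. By hypothesis $(\beta-\alpha_S)+(\beta-\alpha_{S'})\ge\beta$, so the word is not visible. By Remark \ref{rmk-excursion}, the configurations are equivalent. \qed

\section{Discussion}
\label{sec-discussion}

In this section we take $J\asymp N$, so that the non-negligible patterns are those with $\alpha_S=1$. In every example, $\{1,2\}$ is a non-negligible pattern and the target is $\Theta_1$.

\subsection{Non-empty and non-negligible patterns}

If $\sigma^4=o(N)$, there are no hidden factors. A factor with non-negligible support is then estimable exactly under the condition of \cite{leeb}, even if it has only a bounded number of separating items. This does not conflict with the necessity of non-negligibility in \cite{clz}, because the parameter space used there puts no rank condition on negligible patterns.

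At higher noise, more items may be needed. A pattern separating two factors of $U$ has at most $K-2$ hidden factors. By Theorem \ref{thm-packing}, a separating pattern with exponent at least $(K-2)/(K-1)$ therefore rules out $\beta$-masking for every $\beta<1$. The design with patterns $\{1,2\}$ and $\{1,3,\dots,K\}$ shows that no smaller exponent has this property. So the exponent in the condition of \cite{clz} is the limit of the correct one as $K$ grows.

\subsection{Interaction between patterns}

Let $0<\beta<1$ and $h\ge3$. With a single separating pattern that has $h$ hidden factors, $\Theta_1$ is estimable if and only if its exponent exceeds $\beta h/(h+1)$. Now spread the same number of items evenly over the patterns $\{1\}\cup I$, where $I$ ranges over the $h$-element subsets of a pool of $2h-1$ hidden factors. No two disjoint sets can both meet every $I$, so $\chi=2$, and the threshold drops to $2\beta/3$. Between these thresholds no one separating pattern suffices, but together they do.

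Patterns that omit the target factor matter as well. Let $\{1,3\}$ have exponent $\beta/3$. By Theorem \ref{thm-testlet}, $\Theta_1$ is not estimable, and adding the pattern $\{2,3\}$ with any exponent below $\beta$ does not help. Adding the weak pattern $\{3\}$ with exponent $3\beta/4$ makes $\Theta_1$ estimable. This also shows that the converse in Theorem \ref{thm-packing} needs its hypothesis on the patterns meeting $H$.

\subsection{Checking the condition}

Ordinary masking is checked by comparing supports. Unless $\mathrm{P}=\mathrm{NP}$, there is no efficient test for the noisy version.

\begin{cor}
Fix $0<2\beta/3<\alpha<\beta<1$. Given a family of patterns with exponents in $\{\alpha,1\}$, it is coNP-hard to decide whether $\Theta_1$ is estimable.
\end{cor}

\begin{proof}
Choose $r\ge2$ with $\alpha\le\beta r/(r+1)$. Guruswami and Lee \cite{gl} proved that it is NP-hard to distinguish hypergraphs having an $r$-coloring in which every edge contains all colors from hypergraphs in which every $2$-coloring has a monochromatic edge. Given a hypergraph on $\{3,\dots,K\}$, take the pattern $\{1,2\}$ with exponent $1$ and, for each edge $I$, the pattern $\{1\}\cup I$ with exponent $\alpha$.

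In the first case, merging the color classes in pairs gives $\chi\ge r$. In the second case, no two disjoint sets both meet every edge, so $\chi\le2$. By Theorems \ref{thm-theta} and \ref{thm-packing}, $\Theta_1$ is estimable in the second case and not in the first.
\end{proof}

\subsection{Related work and limitations}

Cui and Xu \cite{cx} extend the identifiability theory to orthogonality constraints. They also prove error bounds for the constrained maximum likelihood estimator, for general response distributions and blocks growing at different rates. Minimax rates for the subspace shared by several noisy matrices are obtained in \cite{ym,sym}, by methods that start from the singular vectors of each matrix. The thresholds found here concern blocks whose singular vectors are lost in the noise, and designs in which only some of the factors can be recovered.

Several tools are borrowed. Kong and Valiant \cite{kv} estimate moments of a covariance matrix from too few samples to estimate the matrix itself. Exponents of the form $1-1/q$ appear in their work for the same reason as in Lemma \ref{lem-estimate}. Lemma \ref{lem-lowdegree} follows Schramm and Wein \cite{sw} and Rush, Skerman, Wein and Yang \cite{rswy}. Bounds of that kind apply only to polynomials, and Lemma \ref{lem-poly} is what extends ours to all tests. Polynomial approximations of the log-likelihood ratio between a spiked model and pure noise appear in \cite{bm}.

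We have assumed Gaussian noise of known, constant variance, and have excluded the boundary cases $\beta=\alpha_S$. The results concern consistency and give no rates. Theorems \ref{thm-theta} and \ref{thm-a} hold for every design, but we have a closed form for $\beta$-masking only under the hypotheses of Theorems \ref{thm-packing} and \ref{thm-testlet}.

\end{document}
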